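# An uncertainty principle for the joint Gaussian approximation of tail quantile and expectile processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daouia, Girard and Stupfler approximated the tail quantile and expectile processes of a heavy-tailed sample by functionals of a single Brownian motion. We show that the two remainder terms compete with each other. We consider independent, identically distributed data with finite variance and a second-order Pareto tail of index $\gamma<1/2$, an effective sample size $k$ with bounded standardized bias, and a compact range of rescaled levels. Suppose that the standardized quantile process is approximated by a Brownian motion with Lipschitz drift at a rate $a$ such that $k^{-1/2}\log k\le a=o(k^{-1/4}\sqrt{\log k})$. Then every jointly Gaussian approximation of the expectile process has an error of order at least $\log(ka^2)/(ka)$. If the bias does not exceed this order, the bound is attained, logarithm included, for $a=k^{-\alpha}$ with $1/4<\alpha<1/2$. The threshold is exact: at $a=k^{-1/4}\sqrt{\log k}$, an expectile error $O_{\mathbb P}(k^{-1+\delta})$ becomes possible for any $\delta>0$, provided the bias is that small.

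*Keywords:* Bahadur–Kiefer rate, Coupling, Expectile, Heavy tails, Lower bound, Strong approximation, Vervaat process.

## 1. Introduction

Expectiles, introduced by Newey and Powell [16], are obtained by replacing the asymmetric absolute loss that defines quantiles with an asymmetric quadratic one. At levels above $1/2$ they are coherent risk measures (Bellini *et al.* [1]), and their estimation at high levels has become a subject of its own [6, 8, 17]. Many of the proposed estimators mix sample expectiles with top order statistics, so their analysis requires a joint description of both.

Daouia, Girard and Stupfler [7] supplied this description at the process level. For heavy tails, their Theorem 1 approximates the tail quantile and expectile processes by two linear functionals of the same Brownian motion. After standardization, both remainders are $o_{\mathbb P}(1)$. For expectile processes at central levels, see Zwingmann and Holzmann [19].

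Much sharper results exist for quantiles alone. With $k$ effective observations and negligible bias, the construction of Komlós, Major and Tusnády [15] gives an error $k^{-1/2}\log k$, and Csörgő *et al.* [5] give weighted versions. The expectile process is smoother than the quantile process, so one might hope to keep this rate for quantiles and do considerably better for expectiles.

This paper shows that this is impossible, and determines the exchange rate between the two errors. Write $a$ for the quantile error and $b$ for the expectile error, on a compact range of rescaled levels. Under the model assumptions of [7] and suitable bias conditions, we prove the following.

- If $k^{-1/2}\log k\le a=o(k^{-1/4}\sqrt{\log k})$, then $ab$ is at least of order $\log(ka^2)/k$ (Theorem 1). When the bias is $O(a)$, this holds for *all* jointly Gaussian approximations with continuous paths, whatever their means and covariances.
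- If $k^{-1/2+\delta}\le a\le k^{-1/4-\delta}$ and the bias is $O(\log k/(ka))$, the approximation of [7] attains this bound with a suitably constructed Brownian motion (Theorem 2).
- At $a=k^{-1/4}\sqrt{\log k}$ the obstruction collapses. Just below this rate, $b$ must exceed $k^{-3/4}$. At this rate, $b=k^{-1+\delta}$ is possible if the bias is of that order (Theorem 3).

The threshold is of the order found by Kiefer [14] for the distance between the empirical and quantile processes, up to his iterated logarithm. The closest earlier lower bound known to us is that of Deheuvels [10], who obtained a barrier near $n^{-1/4}$ for the approximation of the uniform quantile process by a Kiefer process. That bound concerns the accuracy for one process. Ours concerns the product of two accuracies. It is driven by a quadratic remainder of the type studied by Vervaat [18] and Csáki *et al.* [4].

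Section 2 states the main results. Section 3 presents the two coupling devices behind the upper bounds, and Section 4 concludes. All proofs are in the Supplementary Material at the end of the paper.

## 2. Joint approximation of the tail processes

Let $Y_1,\dots,Y_n$ be independent copies of $Y$, with order statistics $Y_{1,n}\le\dots\le Y_{n,n}$ and mean $\overline Y_n$. Let $q_\tau$ be the $\tau$th quantile of $Y$ and $U(t)=q_{1-1/t}$. The sample expectile $\widetilde\xi_\tau$ minimizes $u\mapsto\sum_i|\tau-\mathbf 1(Y_i\le u)|(Y_i-u)^2$.

### 2.1. Statistical model and preliminary results

The second-order condition $\mathcal C_2(\gamma,\rho,A)$ requires that
$$\lim_{t\to\infty}\frac{U(tx)/U(t)-x^\gamma}{A(t)}=x^\gamma\,\frac{x^\rho-1}{\rho},\qquad x>0,$$
where $\rho\le0$ and $A$ tends to $0$ with ultimately constant sign. The following assumption is in force throughout. It is implied by the conditions of Theorem 4 in [7].

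**(A)** $\mathbb E|\min(Y,0)|^2<\infty$ and $\mathcal C_2(\gamma,\rho,A)$ holds with $0<\gamma<1/2$. Moreover $\tau_n\to1$, $k=n(1-\tau_n)\to\infty$, and the standardized bias
$$\lambda_n:=\sqrt k\,\{|A(n/k)|+1/q_{\tau_n}\}$$
is bounded.

Set
$$\theta=\gamma^{-1}-1,\qquad \epsilon=k^{-1/2},\qquad r_n=k^{-1/4}\sqrt{\log k},\qquad w(t)=t^{-1-\gamma}.$$
We match quantile and expectile levels so that both rescaled processes tend to $t^{-\gamma}$:
$$y_n(t)=\frac{Y_{n-\lfloor kt\rfloor,n}}{q_{\tau_n}},\qquad x_n(t)=\frac{\widetilde\xi_{1-kt/(\theta n)}}{q_{\tau_n}}.$$
The standardized tail quantile and expectile processes $Q_n$ and $E_n$ are defined by
$$y_n(t)=t^{-\gamma}+\gamma\epsilon w(t)Q_n(t),\qquad x_n(t)=t^{-\gamma}+\gamma\epsilon w(t)E_n(t).\tag{1}$$
For a function $f$, put
$$If(t)=\int_0^t w(u)f(u)\,du,\qquad \mathcal Kf(t)=(1-\gamma)t^\gamma If(t),\qquad Z_f=f-\mathcal Kf.$$

Fix an interval $J=[t_-,t_+]$ with $0<t_-<t_+<\infty$, and let $\|\cdot\|$ be the supremum norm on $J$. Remainder terms are always uniform in the displayed variables. We write $\widetilde O(u_n)$ for a term that is $O_{\mathbb P}(k^\eta u_n)$ for every $\eta>0$. Brownian motions are standard and may depend on $n$.

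In this notation, Theorem 1 and Proposition 1(i) of [7] yield a Brownian motion $B$ and uniformly bounded deterministic functions $d_n,e_n$ such that, on $J$,
$$Q_n=B+d_n+o_{\mathbb P}(1),\qquad E_n=\mathcal KB+e_n+o_{\mathbb P}(1).\tag{2}$$
Here $B(t)=\sqrt\theta\,W_n(t/\theta)$ in terms of their $W_n$, and $d_n$ has a bounded Lipschitz constant. If $t_+>1$, their theorem is applied with a multiple of $k$. Put $Z_n=Q_n-E_n$. A direct computation gives $\operatorname{Var}Z_B(t)=t/(1-2\gamma)$. By (2), up to a deterministic shift, $Z_n(t)$ is therefore asymptotically normal with positive variance.

Our starting point is an exact relation between the two processes. It is the sample form of the known representation of expectiles through Expected Shortfall; see [1] and Proposition 3.2 of Drapeau and Tadese [11]. Define
$$m(t)=\frac{t}{\theta-2kt/n},\qquad \mu_n=\frac{\overline Y_n}{q_{\tau_n}},\qquad \mathcal V_n(t)=\max_{0\le u\le n/k}\int_t^u\{y_n(v)-x_n(t)\}\,dv .$$

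**Proposition 1.** *Assume (A).*

*(i) For large $n$ and $t\in J$,*
$$\{t+m(t)\}x_n(t)=\int_0^ty_n+m(t)\mu_n+\mathcal V_n(t),\tag{3}$$
*and consequently*
$$E_n(t)=(1-\gamma)t^\gamma\Big\{IQ_n(t)+\frac{\mathcal V_n(t)}{\gamma\epsilon}\Big\}+O_{\mathbb P}(\lambda_n).\tag{4}$$

*(ii) Suppose that $Q_n=B+d_n+O_{\mathbb P}(r_n)$ on $J$, for a Brownian motion $B$ and functions $d_n$ with bounded Lipschitz constants. Then, on every compact subinterval of the interior of $J$,*
$$\mathcal V_n(t)=\tfrac12\gamma\epsilon^2w(t)\{Z_n(t)^2+O_{\mathbb P}(r_n)\}.\tag{5}$$

When the bias is small, this leads to a second-order form of (2).

**Proposition 2.** *Assume (A) with $\lambda_n=O(k^{-1/2})$, and fix $\delta\in(0,1/4)$. One can construct the sample together with a Brownian motion $B$ so that, on $J$,*
$$Q_n=B+\widetilde O(\epsilon),\qquad IQ_n=IB+O_{\mathbb P}(k^{-1+\delta}+\lambda_n),$$
$$E_n(t)=\mathcal KB(t)+\frac{(1-\gamma)\epsilon}{2t}Z_B(t)^2+O_{\mathbb P}(\epsilon r_n+\lambda_n).\tag{6}$$

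The quadratic term in (6) is as rough as a Brownian path, whereas $\mathcal KB$ is differentiable. To absorb this term into a Gaussian approximation of $E_n$, one has to move $B$ away from $Q_n$. The main results measure how far.

### 2.2. Main results

**Theorem 1.** *Assume (A), and let $k^{-1/2}\log k\le a_n=o(r_n)$. Let $(G_n,H_n)$ be jointly Gaussian processes on $J$ with continuous paths, defined on the same space as the sample, such that*
$$\|Q_n-G_n\|=O_{\mathbb P}(a_n).$$
*Suppose that at least one of the following holds:*

*(a) $G_n$ is a Brownian motion plus a deterministic function with Lipschitz constant $O(1)$;*

*(b) $\sqrt k\,A(n/k)=O(a_n)$.*

*Then, for every positive sequence $c_n\to0$,*
$$\mathbb P\left(\|E_n-H_n\|\le c_n\,\frac{\log(ka_n^2)}{ka_n}\right)\longrightarrow0.$$

Case (a) covers the approximations of [7] with no further condition on the bias. Since $H_n$ is arbitrary, it does not matter whether the expectile process is normalized as in (1), or as in Theorem 1 or Theorem 2 of [7]. In case (b), the mean and covariance of the entire pair may be chosen freely for each $n$. A lower bound on $J$ also applies to weighted supremum norms over any larger range of levels.

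The next theorem shows that this freedom brings no gain: the Gaussian pair of [7] already attains the bound.

**Theorem 2.** *Assume (A). Let $k^{-1/2+\delta}\le a_n\le k^{-1/4-\delta}$ for some $\delta>0$, set $b_n=\log k/(ka_n)$, and suppose that $\lambda_n=O(b_n)$. One can construct the sample together with a Brownian motion $W$ so that*
$$\|Q_n-W\|=O_{\mathbb P}(a_n),\qquad \|E_n-\mathcal KW\|=O_{\mathbb P}(b_n).$$

In this range $\log(ka_n^2)$ has the order of $\log k$, so Theorems 1 and 2 match up to constants.

Whenever Theorem 1 applies, the expectile error is of larger order than $k^{-3/4}\sqrt{\log k}$. We now show that its condition $a_n=o(r_n)$ cannot be weakened to $a_n=O(r_n)$.

**Theorem 3.** *Assume (A) with $\lambda_n=O(k^{-1+\delta})$ for some $\delta\in(0,1/4)$. One can construct the sample together with a Brownian motion $W$ so that*
$$\|Q_n-W\|=O_{\mathbb P}(r_n),\qquad \|E_n-\mathcal KW\|=O_{\mathbb P}(k^{-1+\delta}).$$

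To summarize, let $\beta(\alpha)$ be the supremum of those $\beta$ for which some jointly Gaussian pair with continuous paths satisfies $\|Q_n-G_n\|=O_{\mathbb P}(k^{-\alpha})$ and $\|E_n-H_n\|=O_{\mathbb P}(k^{-\beta})$.

**Corollary 1.** *Under (A) with $\lambda_n=O(1/k)$,*
$$\beta(\alpha)=1-\alpha\quad\text{for }\tfrac14\le\alpha<\tfrac12,\qquad\qquad \beta(\alpha)\ge1\quad\text{for }0<\alpha<\tfrac14 .$$

The set of attainable exponents is thus not convex, and its boundary jumps by at least $1/4$ at $\alpha=1/4$.

**Remark 1.** For every distribution allowed by (A), the condition $\lambda_n=O(1/k)$ holds if $k$ grows slowly enough. If $\rho<0$, it holds when $k\le n^c$ with $c<2\kappa/(3+2\kappa)$, where $\kappa=\min(\gamma,|\rho|)$.

**Remark 2.** The trade-off is a cost of Gaussianity. If $\lambda_n=O(k^{-3/4})$, the non-Gaussian approximation in Proposition 2 has errors $\widetilde O(k^{-1/2})$ and $O_{\mathbb P}(k^{-3/4}\sqrt{\log k})$ simultaneously. By Theorem 1, no Gaussian pair achieves this.

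## 3. Construction of the couplings

In this section, $h$ is a block length satisfying
$$k^{-1/2+\delta}\le h\le k^{-\delta}\quad\text{for some }\delta>0.\tag{7}$$
We use a grid $t_i=t_0+ih$ with $t_0\in[t_-/4,t_-/2]$, and $N$ is the first index with $t_N>t_+$.

The first device shows that adapted errors of size $\epsilon$ per block can be absorbed into a Brownian motion and its integral at once. Steering a path together with its integral is familiar from couplings of hypoelliptic diffusions (Ben Arous *et al.* [2]). Paying for the steering through Girsanov's theorem is the idea of asymptotic coupling (Hairer [13]).

**Proposition 3.** *Let $V$ be a Brownian motion. Let $(\mathcal F_i)$ be a filtration such that $V|_{[0,t_i]}$ is $\mathcal F_i$-measurable and the increments of $V$ after $t_i$ are independent of $\mathcal F_i$. Let $(p_i,P_i)$, $1\le i\le N$, be $\mathcal F_{i+1}$-measurable, with $p_1,P_1=o_{\mathbb P}(1)$ and, for $i\ge2$,*
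$$p_i-p_{i-1}=\widetilde O(\epsilon),\qquad P_i-P_{i-1}-p_{i-1}\int_{t_{i-1}}^{t_i}w=\widetilde O(\epsilon h).\tag{8}$$
*Then an extension of the probability space carries a Brownian motion $V^*$ such that, for $t\in J\cap[t_i,t_{i+1}]$,*
$$V^*(t)=V(t)+p_i+\widetilde O(\epsilon),\qquad IV^*(t)=IV(t)+P_i+p_i\int_{t_i}^tw+\widetilde O(\epsilon h).$$

The second device is the core of Theorem 2.

**Proposition 4.** *Under (7), there are Brownian motions $B$ and $W$ such that, on $J$,*
$$W-B=O_{\mathbb P}\big(\epsilon\sqrt{h^{-1}\log k}\big),\qquad IW-IB=\tfrac12\epsilon wZ_W^2+O_{\mathbb P}\big(\epsilon\sqrt{h\log k}\big).$$

Informally, the quadratic term is produced by shifting time by $\epsilon Z_W$. Shifting the whole path moves it by about $r_n$, and this is the coupling of Theorem 3. For Proposition 4 we shift only the frequencies below $1/h$. We do this by a chain of rotations of the block increments, which preserves Wiener measure exactly. Each rotation is a normalized all-pass section, as used in digital filtering (Gray and Markel [12]), but its angle is chosen from the past of the output.

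## 4. Concluding remarks

In the range of Theorem 2, the joint approximation of [7] can be improved until the product of its two errors is of order $\log k/k$, and no further. There is no single best coupling, so the choice should depend on which process matters more for the statistic under study.

Our upper bounds are restricted to compact ranges of rescaled levels and need stronger bias conditions than [7]. We have not determined the optimal constants, or the logarithmic factors at the two ends of the range in Theorem 2. Theorem 3 serves to locate the threshold, and we make no claim about the optimality of its expectile rate.

## Supplementary Material

Write $q=q_{\tau_n}$. Since $\gamma<1/2$, we have $q^2\le n/k$ for large $n$, and hence
$$\sqrt{k/n}\le1/q\le\epsilon\lambda_n.\tag{9}$$
We use two facts about a Brownian motion $B$ on compact subsets of $(0,\infty)$. Its modulus of continuity at a distance $h\to0$ is $O_{\mathbb P}(\sqrt{h\log(1/h)})$. Also $(\mathcal KB)'=O_{\mathbb P}(1)$, because $t(\mathcal KB)'=\gamma\mathcal KB+(1-\gamma)B$. Two couplings that share a marginal are joined by the usual gluing lemma.

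### A. Preliminary results

**Proof of Proposition 1.** (i) The first-order condition for the sample expectile is
$$(2\tau-1)\sum_i(Y_i-\widetilde\xi_\tau)_+=n(1-\tau)(\widetilde\xi_\tau-\overline Y_n).$$
At $\tau=1-kt/(\theta n)$, it becomes
$$\int_0^{n/k}\{y_n(v)-x_n(t)\}_+\,dv=m(t)\{x_n(t)-\mu_n\}.$$
As $y_n$ is nonincreasing, the left side equals $\max_u\int_0^u\{y_n-x_n(t)\}=\int_0^ty_n-tx_n(t)+\mathcal V_n(t)$. This proves (3). To obtain (4), insert (1), $t+m(t)=t/(1-\gamma)+O(k/n)$ and $\mu_n=O_{\mathbb P}(1/q)$, and use (9).

(ii) Put $R=1+\|Z_n\|$, which is $O_{\mathbb P}(1)$ by (2). For $|z|\le R$, Taylor's formula gives
$$y_n(t+\epsilon z)-x_n(t)=\gamma\epsilon w(t)\{Z_n(t)-z+\varrho(t,z)\},$$
where
$$\varrho(t,z)=Q_n(t+\epsilon z)-Q_n(t)+O_{\mathbb P}(\epsilon)=O_{\mathbb P}(r_n).$$
With probability tending to one, the left side is positive at $z=-R$ and negative at $z=R$. By monotonicity of $y_n$, the maximum defining $\mathcal V_n(t)$ is then attained in this window, so
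$$\mathcal V_n(t)=\gamma\epsilon^2w(t)\max_{|z'|\le R}\int_0^{z'}\{Z_n(t)-z+\varrho(t,z)\}\,dz.\tag{10}$$
Without $\varrho$ the maximum is $Z_n(t)^2/2$. The term $\varrho$ changes it by at most $R\sup|\varrho|$. ∎

Let $\Gamma_j$ be the partial sums of independent standard exponential variables. We may realize the sample through $Y_{n-j+1,n}=U(\Gamma_{n+1}/\Gamma_j)$ and an independent random permutation. Define $Q^0$ as in (1), with $y^0(t)=(\Gamma_{\lfloor kt\rfloor+1}/k)^{-\gamma}$ in place of $y_n(t)$. Put $S(t)=\epsilon(\lfloor kt\rfloor-\Gamma_{\lfloor kt\rfloor})$.

**Lemma 1.** *On compact subsets of $(0,\infty)$, both $Q_n-Q^0$ and $I(Q_n-Q^0)$ are $O_{\mathbb P}(\sqrt k|A(n/k)|+\sqrt{k/n})$, and $Q^0=S+O_{\mathbb P}(\epsilon\log k)$. Moreover,*
$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\mathbb E\int_0^\eta w|Q^0|=0.\tag{11}$$

**Proof.** Fix $c>0$. The uniform second-order inequality (Theorem 2.3.9 in de Haan and Ferreira [9]) and $\gamma<1/2$ imply that
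$$|U(vx)/U(v)-x^\gamma|\le C|A(v)|x^{1/2}\qquad\text{for large }v\text{ and all }x\ge c.$$
Take $v=n/k$ and $x=(k/\Gamma_j)(\Gamma_{n+1}/n)$. We have $\Gamma_{n+1}/n=1+O_{\mathbb P}(n^{-1/2})$, and $\Gamma_j/j$ is almost surely bounded away from $0$ and $\infty$. Therefore
$$|y_n(t)-y^0(t)|\le O_{\mathbb P}(|A(n/k)|+n^{-1/2})\,t^{-1/2}$$
on every bounded interval $(0,T]$. This proves the first assertion.

The second follows by Taylor expansion from $\Gamma_{\lfloor kt\rfloor+1}/k=t-\epsilon S(t)+O_{\mathbb P}(\epsilon^2\log k)$.

Finally, $\mathbb E\Gamma_j^{-s}=j^{-s}(1+O(1/j))$ for $s\in\{\gamma,2\gamma\}$, so $\mathbb E|\Gamma_j^{-\gamma}-j^{-\gamma}|\le Cj^{-\gamma-1/2}$. Hence
$$\mathbb E\int_0^\eta w|Q^0|=\frac{k^{\gamma-1/2}}{\gamma}\int_0^{k\eta}\mathbb E|\Gamma_{\lfloor v\rfloor+1}^{-\gamma}-v^{-\gamma}|\,dv\le C(k^{\gamma-1/2}+\eta^{1/2-\gamma}).\qquad∎$$

We also use the theorem of Komlós, Major and Tusnády [15] in the following form. There are positive constants $C,C',c$ such that, for every $\ell\ge2$, the variables $\Gamma_1,\dots,\Gamma_\ell$ can be coupled with a Brownian motion $B$ so that
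$$\mathbb P\Big(\max_{j\le\ell}|j-\Gamma_j-B(j)|>C\log\ell+x\Big)\le C'e^{-cx},\qquad x>0.\tag{12}$$

### B. Proof of Theorem 1

On some probability space, we have
$$Q_n=B+d_n+O_{\mathbb P}(a_n)\quad\text{on }J,\tag{13}$$
with $B$ a Brownian motion and $d_n$ of bounded Lipschitz constant. In case (a) this is the hypothesis. In case (b) it follows from Lemma 1, (9) and (12). We use (13) only to derive (17), which depends on the law of the sample alone.

*Step 1: choice of scale.* Let $L=\log(ka_n^2)\to\infty$ and $b=L/(ka_n)$. Then $b/(\epsilon r_n)\to\infty$. This is clear when $a_n\le k^{-1/3}$, and otherwise $b/(\epsilon r_n)\ge r_n/(3a_n)$. Define
$$\nu=\max(c_n,\ \epsilon r_n/b,\ 1/L)\to0,\qquad h=\nu b/a_n=\nu Le^{-L},\qquad u_n=\sqrt{hL}=\sqrt{\nu k}\,b.$$
Then $\log(1/h)\sim L$, and
$$r_n+a_n+\epsilon+h=o(u_n),\qquad \sqrt k\,(ha_n+c_nb)=o(u_n).\tag{14}$$
Fix an interior point $s_0$ of $J$. Put $M=\lfloor h^{-1/2}\rfloor$, $s_i=s_0+ih$ and $\Delta_if=f(s_i)-f(s_{i-1})$ for $1\le i\le M$. Since $2\log M\sim L$,
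$$\max_{i\le M}|\Delta_iB|/u_n\to1\quad\text{in probability}.\tag{15}$$

*Step 2: an affine statistic with a quadratic limit.* Define
$$X_i=\frac{k}{\gamma w(s_0)}\left\{\Delta_i\Big[(t+m)x_n-m\,\frac{\mathbb EY}{q}\Big]-\int_{s_{i-1}}^{s_i}y_n\right\}.$$
By (3), the expression in braces equals $\Delta_i\mathcal V_n+(\mu_n-\mathbb EY/q)\Delta_im$. As $Y$ has finite variance, (9) shows that the second term contributes $O_{\mathbb P}(khn^{-1/2}/q)=o_{\mathbb P}(h)$ to $X_i$. Thus (5) and (14) give
$$X_i=\frac{\Delta_i(wZ_n^2)}{2w(s_0)}+o_{\mathbb P}(u_n).\tag{16}$$

Next we bound the increments of $E_n$. Let $\bar x=(\int_0^ty_n+m\mu_n)/(t+m)$. By (3) and (5), $x_n=\bar x+O_{\mathbb P}(\epsilon^2)$ near $s_0$. By (2) and (9), almost everywhere near $s_0$,
$$\bar x'=\frac{y_n+m'\mu_n-(1+m')\bar x}{t+m}=-\gamma w+O_{\mathbb P}(\epsilon).$$
It follows that $|E_n(t)-E_n(s)|\le O_{\mathbb P}(1)(|t-s|+\epsilon)$ there.

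Together with (13) and (14), this gives $\Delta_iZ_n=\Delta_iB+o_{\mathbb P}(u_n)$. Since $Mh\to0$, it also gives $Z_n(s_i)=Z_n(s_0)+o_{\mathbb P}(1)$. Hence (16) becomes $X_i=Z_n(s_0)\Delta_iB+o_{\mathbb P}(u_n)$, uniformly in $i$. Using (15), we conclude that
$$\max_i|X_i|/u_n=|Z_n(s_0)|+o_{\mathbb P}(1),\qquad X_{i_n}=o_{\mathbb P}(u_n)\tag{17}$$
for every deterministic sequence of indices $i_n\le M$.

*Step 3: no Gaussian vector behaves like this.* Through (1), $X_i$ is an affine functional of $(Q_n,E_n)$. Let $X_i^G$ be the same functional of $(G_n,H_n)$. The vector $(X_i^G)$ is Gaussian, and
$$\max_i|X_i-X_i^G|\le C\sqrt k\,\{h\|Q_n-G_n\|+\|E_n-H_n\|\}.$$
Let $\mathcal A_n=\{\|E_n-H_n\|\le c_nb\}$. By (14),
$$\mathbf 1_{\mathcal A_n}\max_i|X_i-X_i^G|=o_{\mathbb P}(u_n).\tag{18}$$
Let $v_nu_n$ be the largest standard deviation among the $X_i^G$, attained at $i_n$. It is enough to prove $\mathbb P(\mathcal A_n)\to0$ along subsequences on which $v_n$ converges in $[0,\infty]$.

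Suppose that the limit is positive. The bound on the Gaussian density gives $\mathbb P(|X_{i_n}^G|\le\eta u_n)\le\eta/v_n$ for every $\eta>0$. But (17) and (18) give $\mathbf 1_{\mathcal A_n}X^G_{i_n}=o_{\mathbb P}(u_n)$. Hence $\mathbb P(\mathcal A_n)\to0$.

Suppose that $v_n\to0$. The Gaussian Poincaré inequality [3] gives $\operatorname{Var}(\max_i|X_i^G|)\le v_n^2u_n^2$. So $\max_i|X_i^G|/u_n=z_n+o_{\mathbb P}(1)$ for deterministic numbers $z_n$. By (17) and (18),
$$\mathbf 1_{\mathcal A_n}\big(|Z_n(s_0)|-z_n\big)=o_{\mathbb P}(1).$$
Up to a deterministic shift, $Z_n(s_0)$ converges to a nondegenerate normal law. Hence again $\mathbb P(\mathcal A_n)\to0$. ∎

### C. Proofs of the upper bounds

**Proof of Proposition 3.** Let $(u_1,v_1)=(p_1,P_1)$. For $j\ge2$, let $u_j$ and $v_j$ be the two left-hand sides in (8), taken at $i=j$. Then
$$p_i=\sum_{j\le i}u_j,\qquad P_i+p_i\int_{t_i}^tw=\sum_{j\le i}\Big(v_j+u_j\int_{t_j}^tw\Big).\tag{19}$$
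Put $D_1=[t_2,t_-]$ and $D_j=[t_{j+1},t_{j+2}]$ for $j\ge2$. Let $f_j$ be continuous, zero to the left of $D_j$, equal to $u_j$ to its right, and linear on each half of $D_j$. Choose its value at the midpoint so that
$$If_j(t)=v_j+u_j\int_{t_j}^tw\qquad\text{to the right of }D_j.$$
The weight $w$ is bounded above and below on the grid. So for $j\ge2$,
$$\sup|f_j|+h\sup|f_j'|\le C(|u_j|+|v_j|/h)=\widetilde O(\epsilon),$$
while $\sup|f_1'|=o_{\mathbb P}(1)$.

Set $\phi=\sum_{j\le N}f_j$. For $t\in J\cap[t_i,t_{i+1}]$, every correction with $j\le i-2$ is complete, and none with $j\ge i$ has begun. By (19), the process $V+\phi$ therefore satisfies both claimed estimates.

It remains to replace $V+\phi$ by a Brownian motion. The restriction of $\phi'$ to $[t_i,t_{i+1}]$ is $\mathcal F_i$-measurable, and by (7),
$$\int(\phi')^2=o_{\mathbb P}(1)+\widetilde O(\epsilon^2/h^2)=o_{\mathbb P}(1).$$
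Choose $\eta_n\to0$ with $\mathbb P(\int(\phi')^2>\eta_n)\to0$. Set $\phi'$ to zero from the first block on which the accumulated integral would exceed $\eta_n$. This preserves predictability and changes $\phi$ with probability tending to zero.

By Girsanov's theorem, the law of $V+\phi$ now has relative entropy at most $\eta_n/2$ with respect to Wiener measure. Pinsker's inequality and a maximal coupling give a Brownian motion $V^*$ with $\mathbb P(V^*\ne V+\phi)\to0$. ∎

**Proof of Proposition 2.** We carry out the construction on an interval containing $J$ in its interior. Choose $h\sim k^{-1/2+\delta/2}$ and $t_0$ so that $kh$ and $kt_0$ are integers. Apply (12) independently on $[0,t_0]$ and on each block $[t_i,t_{i+1}]$. Rescale the resulting Brownian pieces and concatenate them into a Brownian motion $V$. Let $\mathcal F_i$ be generated by $V|_{[0,t_i]}$ and $\Gamma_1,\dots,\Gamma_{kt_i}$.

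By a union bound in (12) and Lemma 1, the oscillation of $Q^0-V$ on each block is $\widetilde O(\epsilon)$. Also $S-V=\widetilde O(\epsilon)$ on $[0,t_1]$. Hence
$$p_i=(Q^0-V)(t_i),\qquad P_i=I(Q^0-V)(t_i)$$
satisfy (8), and they are $\mathcal F_{i+1}$-measurable. Clearly $p_1=o_{\mathbb P}(1)$. To see that $P_1=o_{\mathbb P}(1)$, split the integral at a small $\eta>0$. On $[\eta,t_1]$ use uniform convergence, and on $[0,\eta]$ use (11) and $\mathbb E\int_0^\eta w|V|\le C\eta^{1/2-\gamma}$.

Proposition 3 gives a Brownian motion $B$ with $B=Q^0+\widetilde O(\epsilon)$ and $IB=IQ^0+\widetilde O(\epsilon h)$. The first two assertions follow from Lemma 1 and (9). Next, (4) and (5) give $E_n=\mathcal KB+O_{\mathbb P}(\epsilon)$, so that $Z_n=Z_B+\widetilde O(\epsilon)$. Substituting this into (5) and then (4) proves (6). ∎

**Proof of Proposition 4.** Write $\Delta_if=f(t_i)-f(t_{i-1})$ and $w_i=w(t_i)$.

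*Step 1: the rotations.* Let $V$ be a Brownian motion, with $\mathcal F_i=\sigma(V|_{[0,t_i]})$ and $\chi_i=\Delta_iV/\sqrt h$. We build $W$ recursively. It equals $V$ on $[0,t_0]$. On $[t_{i-1},t_i]$ it has the same bridge as $V$, but its increment is $\sqrt h\,\eta_i$, where $\eta_i$ is defined as follows.

Start with $c_1=\chi_1$. Once $W$ is known on $[0,t_{i-1}]$, let $\zeta_i$ be $Z_W(t_{i-1})$ truncated at $\pm\log k$, and put
$$\psi_i=\epsilon\zeta_i/h,\qquad\kappa_i=\sqrt{1-\psi_i}.$$
By (7), $|\psi_i|\le1/2$ for large $n$. Set
$$\eta_i=\frac{2\kappa_ic_i+\psi_i\chi_{i+1}}{1+\kappa_i^2},\qquad c_{i+1}=\frac{2\kappa_i\chi_{i+1}-\psi_ic_i}{1+\kappa_i^2}.\tag{20}$$
This is a rotation of $(c_i,\chi_{i+1})$, since $4\kappa_i^2+\psi_i^2=(1+\kappa_i^2)^2$.

Condition on $V|_{[0,t_0]}$ and on all the bridges. The angle in (20) is then a function of $\eta_1,\dots,\eta_{i-1}$. By induction, the variables
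$$\eta_1,\dots,\eta_{i-1},\ c_i,\ \chi_{i+1},\chi_{i+2},\dots$$
are conditionally independent and standard normal. Thus $W$ is a Brownian motion. Moreover, $W|_{[0,t_i]}$ and $c_{i+1}$ are $\mathcal F_{i+1}$-measurable.

The maxima of $|\chi_i|$, $|\eta_i|$ and $|c_i|$ over $i\le N+1$ are $O_{\mathbb P}(\sqrt{\log k})$. With probability tending to one, no truncation occurs in this range. Also $\zeta_i=O_{\mathbb P}(1)$ and, for $i\ge2$,
$$\zeta_i-\zeta_{i-1}=\widetilde O(\sqrt h),\qquad\kappa_i-\kappa_{i-1}=\widetilde O(\epsilon/\sqrt h).\tag{21}$$

*Step 2: the displacement.* Direct calculation from (20) gives
$$\eta_i-\chi_{i+1}=\kappa_i(c_i-c_{i+1}),\qquad \chi_{i+1}-\kappa_ic_{i+1}=\tfrac12\psi_i(\eta_i+\chi_{i+1}).\tag{22}$$
Sum the first identity by parts, with $\kappa_0=1$, and apply the second. This yields $W(t_i)-V(t_i)=g_i+p_i$, where
$$g_i=\tfrac12\sqrt h\,\psi_i(\eta_i+\chi_{i+1}),\qquad p_i=\sqrt h\sum_{j\le i}(\kappa_j-\kappa_{j-1})c_j.$$
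Between grid points, $W-V$ is linear. We have
$$\max_i|g_i|=O_{\mathbb P}\big(\epsilon\sqrt{h^{-1}\log k}\big),\qquad p_1=o_{\mathbb P}(1),$$
and $p_i-p_{i-1}=\widetilde O(\epsilon)$ for $i\ge2$ by (21).

*Step 3: the integral.* Let $\ell_i=\frac12\epsilon\sqrt h\,w_i\zeta_i\kappa_i$. The first identity in (22) gives
$$hw_ig_i=\epsilon w_i\zeta_i\Delta_iW-\ell_i(c_i-c_{i+1}).\tag{23}$$
By (21) and $\epsilon\le h$, we have $\ell_i-\ell_{i-1}=\widetilde O(\epsilon h)$. Define
$$\Xi_i=\ell_ic_{i+1}-\tfrac12hw_ig_i,\qquad\text{so that}\qquad\max_i|\Xi_i|=O_{\mathbb P}\big(\epsilon\sqrt{h\log k}\big).$$
For $i\ge2$, the trapezoidal rule and (23) give
$$\begin{aligned}\int_{t_{i-1}}^{t_i}w(W-V)-p_{i-1}\int_{t_{i-1}}^{t_i}w&=\tfrac12h(w_{i-1}g_{i-1}+w_ig_i)+\widetilde O(\epsilon h)\\&=\epsilon w_i\zeta_i\Delta_iW+\Xi_i-\Xi_{i-1}+\widetilde O(\epsilon h).\end{aligned}$$
On the other hand, $\Delta_iZ_W=\Delta_iW+O_{\mathbb P}(h)$, whence
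$$\tfrac12\Delta_i(wZ_W^2)=w_i\zeta_i\Delta_iW+\widetilde O(h).$$
Therefore the variables
$$P_i=I(W-V)(t_i)-\tfrac12\epsilon w_iZ_W(t_i)^2-\Xi_i$$
satisfy (8) together with the $p_i$. Both are $\mathcal F_{i+1}$-measurable, and $P_1=o_{\mathbb P}(1)$.

Let $B=V^*$ be given by Proposition 3. For $t\in J\cap[t_i,t_{i+1}]$, we obtain
$$W(t)-B(t)=O(\max_j|g_j|)+\widetilde O(\epsilon),$$
$$IW(t)-IB(t)=\tfrac12\epsilon w_iZ_W(t_i)^2+\Xi_i+O(h\max_j|g_j|)+\widetilde O(\epsilon h).$$
Replacing $t_i$ by $t$ in the quadratic term costs $O_{\mathbb P}(\epsilon\sqrt{h\log k})$. The $\widetilde O$ terms are negligible because $h\le k^{-\delta}$. ∎

**Proof of Theorem 2.** Take $h=\log k/(ka_n^2)$. It satisfies (7), and
$$\epsilon\sqrt{h^{-1}\log k}=a_n,\qquad\epsilon\sqrt{h\log k}=b_n.$$
Since $b_n=o(\epsilon)$, Proposition 2 applies. Glue its coupling to that of Proposition 4 along $B$. Then $\|Q_n-W\|=O_{\mathbb P}(a_n)$. Also $\|\mathcal KW-\mathcal KB\|=O_{\mathbb P}(\epsilon)$, so $\|Z_W-Z_B\|=O_{\mathbb P}(a_n)$. Comparing (6) with Proposition 4 gives
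$$\|E_n-\mathcal KW\|=O_{\mathbb P}(b_n+\epsilon a_n+\epsilon r_n+\lambda_n)=O_{\mathbb P}(b_n).\qquad∎$$

**Proof of Theorem 3.** Let $B$ be given by Proposition 2, applied on an interval containing $J$ in its interior. Take $h=k^{-1/2+\delta/2}$.

*Step 1: a predictable time change.* Let $\zeta$ be continuous, zero on $[0,t_0]$ and linear between grid points. For $i\ge1$, let $\zeta(t_i)$ be $Z_B(t_i-2h)$ truncated at $\pm\log k$. Put
$$\sigma(t)=t+\epsilon\zeta(t),\qquad\sigma_i=\sigma(t_i).$$
For large $n$, we have $|\sigma(t)-t|\le h$, and the slope $s_i$ of $\sigma$ on $[t_i,t_{i+1}]$ lies in $[1/2,2]$. Each $\sigma_i$ is a stopping time for $B$, and $\sigma_{i+1}$ is measurable with respect to $\mathcal F_i:=\mathcal F^B_{\sigma_i}$. Furthermore $\zeta=O_{\mathbb P}(1)$ and, on $[t_1,t_N]$,
$$\zeta'=\widetilde O(h^{-1/2}),\qquad \zeta-Z_B=\widetilde O(\sqrt h).\tag{24}$$

Set $V=B$ on $[0,t_0]$, and on $[t_i,t_{i+1}]$ set
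$$V(t)=V(t_i)+s_i^{-1/2}\{B(\sigma(t))-B(\sigma_i)\}.$$
By the strong Markov property and scaling, $V$ is a Brownian motion, and $(\mathcal F_i)$ meets the requirements of Proposition 3. For $i\ge1$, (24) gives $s_i-1=\widetilde O(\epsilon/\sqrt h)$. So the oscillation of $B\circ\sigma-V$ on each of these blocks is $\widetilde O(\epsilon)$.

*Step 2: evaluating the maximum in (10).* Fix $t\in J$. With probability tending to one, $|\zeta(t)|\le R$ throughout $J$. The integrand in (10) differs from $\zeta(t)-z$ by at most
$$d:=\|Z_n-\zeta\|+\sup|\varrho|=\widetilde O(\sqrt h).$$
Hence the maximum exceeds the value at $z'=\zeta(t)$ by at most $d^2/2=\widetilde O(h)$. By Proposition 2 and the definition of $\varrho$, the same integrand equals $B(t+\epsilon z)-\mathcal KB(t)-z+\widetilde O(\epsilon)$. Consequently
$$\frac{\mathcal V_n(t)}{\gamma\epsilon}=\Psi(t)-IB(t)+\widetilde O(\epsilon h),$$
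where
$$\Psi(t)=IB(\sigma(t))-\epsilon w(t)\big\{\zeta(t)\mathcal KB(t)+\tfrac12\zeta(t)^2\big\}.$$
By (4) and Proposition 2,
$$E_n(t)=(1-\gamma)t^\gamma\Psi(t)+O_{\mathbb P}(k^{-1+\delta})\quad\text{on }J.\tag{25}$$

*Step 3: absorbing the remainder.* Differentiate $\Psi$ and use (24). Almost everywhere on $[t_1,t_N]$,
$$\Psi'=w\,(B\circ\sigma)+\epsilon w\zeta'\,(B\circ\sigma-\mathcal KB-\zeta)+\widetilde O(\epsilon)=w\,(B\circ\sigma)+\widetilde O(\epsilon).$$
The last equality holds because $B\circ\sigma-\mathcal KB-\zeta=\widetilde O(\sqrt h)$. Thus
$$p_i=B(\sigma_i)-V(t_i),\qquad P_i=\Psi(t_i)-IV(t_i)$$
satisfy (8). They are $\mathcal F_{i+1}$-measurable, since $t_i\le\sigma_{i+1}$, and $p_1,P_1=o_{\mathbb P}(1)$.

Proposition 3 gives a Brownian motion $W$ such that, on $J$,
$$W=B\circ\sigma+\widetilde O(\epsilon),\qquad IW=\Psi+\widetilde O(\epsilon h).$$
The second relation and (25) give the expectile bound. Since $\sigma(t)-t=O_{\mathbb P}(\epsilon)$, the first gives $\|W-B\|=O_{\mathbb P}(r_n)$, and hence the quantile bound. ∎

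**Proof of Corollary 1.** For $1/4\le\alpha<1/2$, case (b) of Theorem 1 gives $\beta(\alpha)\le1-\alpha$. Theorem 2 gives equality for $\alpha>1/4$. Equality extends to $\alpha=1/4$ because $\beta$ is nonincreasing. For $\alpha<1/4$, apply Theorem 3 with $\delta$ arbitrarily small. ∎
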